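\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\expect}[1]{\mathbb{E}\{#1\}}

\begin{document}

\title{A Short Proof of the Cost Bound for Stored Energy Control under I.I.D. Workloads and Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Urgaonkar, Urgaonkar, Neely and Sivasubramaniam gave an online rule for operating the battery of a data center. When its parameter $V$ is at most a threshold set by the capacity, the rule respects the battery limits. When workloads and prices are also i.i.d., its average cost is within $B/V$ of the optimum, for an explicit constant $B$. We give a short, self-contained proof of this theorem in the same model and with the same constants. We swap two entries of the input to an arbitrary competing policy, obtain one inequality, and sum it. The proof uses no optimal stationary policy, dual function, convexity or compactness. The same swap proves their cost bound for delay tolerant workloads, provided that the delay parameter $\epsilon$ is at most the mean arrival rate of such work. An example shows that this second bound can fail otherwise.
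\end{abstract}

\section{Introduction}

A data center that owns a battery can buy electricity when it is cheap and consume it when it is expensive. The difficulty is that the battery is finite and future prices and workloads are unknown. Urgaonkar et al.~\cite{source} proposed a rule that solves a one-variable problem in each slot and uses no statistical information. Their main result \cite[Theorem 1]{source} says that, for $0<V\le V_{max}$, the battery stays within its limits on every input. For i.i.d. inputs it also bounds the average cost by $\phi_{opt}+B/V$, where $\phi_{opt}$ is the optimal cost even among policies that see the future.

The cost bound in \cite{source} is obtained by relaxing the problem and comparing the rule with a stationary randomized policy that is optimal for the relaxation. That such a policy exists is the one substantial ingredient. It is stated as \cite[Lemma 1]{source}, and its proof is left to the general theory of \cite{now,book}. Some intermediate object appears to be needed, because the action of an arbitrary competitor is correlated with the battery level of the online rule, so the expectation of their product does not factor.

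In this paper, we remove the correlation directly. To analyze slot $t$, we run the competitor on the inputs from slot $t$ onward, with the current input swapped into position $k$. Its $k$th action is then available to the online rule and is independent of the rule's battery level. This compares every slot of the rule with every slot of the competitor. Summing over both indices produces two telescoping sums and proves the bound, together with an explicit error term for finite horizons.

The whole proof is in Sec.~\ref{sec:alg}. Sec.~\ref{sec:ext} treats the delay tolerant extension \cite[Theorem 2]{source}, whose cost bound needs a correction when $\epsilon$ exceeds the mean arrival rate of delay tolerant work.

\section{Related Work}

The rule is an instance of the drift-plus-penalty method \cite{now,book}. Qin et al.~\cite{qin} extend this approach to lossy storage, and recent papers \cite{asgari,stars} design other storage controllers. We know of two ways of proving a $B/V$ bound for drift-plus-penalty.

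The first uses stationary policies. In the streamlined account of Neely~\cite{simple}, one forms the set of expectations achievable in a single slot and shows that it is convex. One then identifies the optimal cost with a minimum over the closure of this set, and approaches the minimizer by randomized policies.

The second uses Lagrangian duality, and is the shortest earlier argument that we know. One defines a dual function, proves that it bounds the optimal cost from below, and identifies it with the conditional expectation of the quantity minimized in each slot. Huang and Neely~\cite{huang} do this for queueing networks by way of strong duality. Lu, Balseiro and Mirrokni~\cite{lu} need only weak duality for online allocation, and that argument can be adapted to the present problem.

Our proof is related to both. The swap gives a concrete form to the observation, used in \cite{simple}, that the expected action of any policy in one slot can be reproduced without reference to the history. The sum over the competitor's slots does the work of weak duality. The simplification is that (i) no auxiliary set, function or optimization problem is constructed, (ii) no separate result about the optimal cost is needed, and (iii) the only probabilistic step is to factor one expectation. Arguing with an independent copy of the data is an old device, familiar as the ghost sample of \cite{vc}. The model, the algorithms, the threshold argument for feasibility and the quadratic potential are from \cite{source}. We prove everything that we use.

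\section{Basic Model}
\label{sec:model}

We use the model of \cite{source}, written in terms of the net charge $u(t)$. The recharge and discharge in slot $t$ are $R(t)=\max[u(t),0]$ and $D(t)=\max[-u(t),0]$.

\subsection{Workload Model}

In slot $t\in\{0,1,\ldots\}$ the controller observes a state $\omega(t)=(W(t),S(t))$ from a finite set. Here $W(t)\in[0,W_{max}]$ is the workload and $S(t)$ determines the tariff. The workload is served at once, so the power drawn from the grid is $P(t)=W(t)+u(t)$. It must lie in $[0,P_{peak}]$, where $P_{peak}\ge W_{max}$.

\subsection{Battery Model}

The actions available in state $\omega=(W,S)$ are
\begin{align*}
\mathcal{A}(\omega)=\{u\in[-D_{max},R_{max}] : 0\le W+u\le P_{peak}\}.
\end{align*}
This set always contains $0$. The battery level follows $Y(t+1)=Y(t)+u(t)$ from a given $Y(0)\in[Y_{min},Y_{max}]$, and it is required to satisfy
\begin{align}
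Y_{min}\le Y(t)\le Y_{max}\quad\text{for all } t. \label{eq:battery}
\end{align}
We assume $Y_{max}-Y_{min}>R_{max}+D_{max}$.

\subsection{Cost Model}

The unit price $\hat{C}(S,P)$ is non-decreasing in $P$ and lies in $[C_{min},C_{max}]\subset[0,\infty)$. It need not be convex or continuous. The bill $b_S(P)=P\hat{C}(S,P)$ satisfies
\begin{align}
C_{min}\le\frac{b_S(P_2)-b_S(P_1)}{P_2-P_1}\le\chi_{min} \label{eq:slope}
\end{align}
for $0\le P_1<P_2\le P_{peak}$. The left inequality holds because the numerator is at least $(P_2-P_1)\hat{C}(S,P_2)$. The right one is the assumption that defines the constant $\chi_{min}>C_{min}$ in \cite{source}, rearranged. With fixed charges $C_{rc},C_{dc}\ge0$ for using the battery, action $u$ in state $\omega$ costs
\begin{align*}
f(\omega,u)=b_S(W+u)+C_{rc}1_{\{u>0\}}+C_{dc}1_{\{u<0\}}.
\end{align*}

\section{Control Objective}

A \emph{policy} chooses actions $u(t)\in\mathcal{A}(\omega(t))$ as measurable functions of the entire state sequence and an independent random seed. In particular, it may use the future. We write
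\begin{align*}
c(t)=f(\omega(t),u(t)),\qquad J_T=\frac1T\sum_{t<T}\expect{c(t)}.
\end{align*}
A policy is \emph{feasible} if it obeys (\ref{eq:battery}). Let $\phi_{opt}$ be the infimum of $\limsup_T J_T$ over feasible policies. We use upper limits throughout. They agree with the limits written in \cite{source} whenever those exist.

From now on, a tilde marks the quantities of a competing policy, and plain symbols refer to the algorithm below.

\section{Optimal Control Algorithm}
\label{sec:alg}

Fix $V>0$ and define the shifted battery level
\begin{align}
X(t)=Y(t)-V\chi_{min}-D_{max}-Y_{min}, \label{eq:x}
\end{align}
so that $X(t+1)=X(t)+u(t)$. The algorithm of \cite{source} chooses
\begin{align}
u(t)\in\arg\min_{u\in\mathcal{A}(\omega(t))}\big[X(t)u+Vf(\omega(t),u)\big]. \label{eq:rule}
\end{align}
This is problem \textbf{P3} of \cite{source} without the constant term $X(t)W(t)$. As there, the definition presupposes that the minimum is attained. Ties may be broken in any measurable way that does not use future states.

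We test (\ref{eq:rule}) against two alternatives. The first is to leave the battery idle, which recovers \cite[Lemma 2]{source}.

\begin{lem}\label{lem:idle}
(Thresholds) If $u(t)>0$, then $X(t)\le-VC_{min}$. If $u(t)<0$, then $X(t)\ge-V\chi_{min}$.
\end{lem}

\begin{IEEEproof}
Let $p$ be the difference quotient of $b_{S(t)}$ between $W(t)$ and $W(t)+u(t)$. Comparing $u(t)$ with $0$ in (\ref{eq:rule}) and dropping the fixed charge gives $u(t)(X(t)+Vp)\le0$. By (\ref{eq:slope}), $C_{min}\le p\le\chi_{min}$.
\end{IEEEproof}

The second alternative is an action of the competitor.

\begin{lem}\label{lem:swap}
(Swap) Suppose the states are i.i.d. For every competing policy and all $t,k\ge0$,
\begin{align}
&\expect{X(t)u(t)}+V\expect{c(t)}\nonumber\\
&\qquad\le\expect{X(t)}\,\expect{\tilde{u}(k)}+V\expect{\tilde{c}(k)}. \label{eq:swap}
\end{align}
\end{lem}

\begin{IEEEproof}
In the sequence $\omega(t),\omega(t+1),\ldots$, swap the entries in positions $0$ and $k$. Run the competitor from its initial condition on the resulting sequence, with a fresh seed, and let $a$ be its action in slot $k$. The state in that slot is $\omega(t)$, so $a\in\mathcal{A}(\omega(t))$ and (\ref{eq:rule}) gives
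\begin{align*}
X(t)u(t)+Vc(t)\le X(t)a+Vf(\omega(t),a).
\end{align*}
The swapped sequence is i.i.d., so $(a,f(\omega(t),a))$ has the law of $(\tilde{u}(k),\tilde{c}(k))$. It contains no state from before slot $t$, so $a$ is independent of $X(t)$. Take expectations.
\end{IEEEproof}

\subsection{Performance Theorem}

Define $B=\frac12\max[R_{max}^2,D_{max}^2]$ and
\begin{align*}
V_{max}&=\frac{Y_{max}-Y_{min}-R_{max}-D_{max}}{\chi_{min}-C_{min}},\\
K&=\max[V\chi_{min}+D_{max},\;Y_{max}-Y_{min}].
\end{align*}
The following is \cite[Theorem 1]{source}, with the finite horizon bound (\ref{eq:finite}) added.

\begin{thm}\label{thm:one}
(Algorithm Performance) In the model of Sec.~\ref{sec:model}, let $0<V\le V_{max}$. Then the algorithm (\ref{eq:rule}) has the following properties, the first three for every state sequence.
\begin{enumerate}
\item For all $t$,
\begin{align*}
-V\chi_{min}-D_{max}&\le X(t)\\
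&\le Y_{max}-Y_{min}-D_{max}-V\chi_{min}.
\end{align*}
\item $Y_{min}\le Y(t)\le Y_{max}$ for all $t$.
\item Every decision meets all constraints of the model.
\item If the states are i.i.d., then for every feasible competitor and every $T\ge1$,
\begin{align}
J_T\le\tilde{J}_T+\frac BV+\frac{3K^2}{2VT}. \label{eq:finite}
\end{align}
Consequently $\limsup_T J_T\le\phi_{opt}+B/V$.
\end{enumerate}
\end{thm}

\subsection{Proof of Theorem \ref{thm:one}}

\begin{IEEEproof}[Proof of parts 1--3]
By (\ref{eq:x}), the bounds in parts 1 and 2 are equivalent, and they hold at $t=0$. By Lemma~\ref{lem:idle}, a downward step of $X$ ends at or above $-V\chi_{min}-D_{max}$. An upward step ends at or below $-VC_{min}+R_{max}$, which is at most the upper bound in part 1 because $V\le V_{max}$. Hence $X$ never leaves the interval. Part 3 follows, since the other constraints are built into $\mathcal{A}$.
\end{IEEEproof}

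\begin{IEEEproof}[Proof of part 4]
Sum (\ref{eq:swap}) over $0\le t,k<T$ and divide by $T$:
\begin{align}
VT(J_T-\tilde{J}_T)\le{}&\Big(\frac1T\sum_{t<T}\expect{X(t)}\Big)\sum_{k<T}\expect{\tilde{u}(k)}\nonumber\\
&-\sum_{t<T}\expect{X(t)u(t)}. \label{eq:sum}
\end{align}
We have $|X(t)|\le K$ by part 1, and
\begin{align*}
\Big|\sum_{k<T}\tilde{u}(k)\Big|&=|\tilde{Y}(T)-\tilde{Y}(0)|\le K,\\
-\sum_{t<T}X(t)u(t)&=\frac{X(0)^2-X(T)^2}{2}+\sum_{t<T}\frac{u(t)^2}{2}\\
&\le K^2/2+BT.
\end{align*}
So the right side of (\ref{eq:sum}) is at most $3K^2/2+BT$, which is (\ref{eq:finite}). Let $T\to\infty$ and take the infimum over competitors.
\end{IEEEproof}

The argument in \cite{source} also bounds the cost in terms of a relaxed problem, where the competitor need only recharge and discharge at equal average rates. Call a policy \emph{balanced} if $\frac1T\sum_{k<T}\expect{\tilde{u}(k)}\to0$. For such a competitor the first term on the right of (\ref{eq:sum}) is $o(T)$, so the same proof gives that version too.

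\section{Extensions to Basic Model}
\label{sec:ext}

In the second model of \cite{source}, the state is $(W_1,W_2,S)$. The workload $W_1$ may wait, while $W_2$ may not. It is assumed that $0\le W_i\le W_{i,max}<W_{max}$, that $W_1+W_2\le W_{max}$, and that $P_{peak}\ge W_{max}+\max[R_{max},D_{max}]$.

An action is a pair $(P,u)\in[0,P_{peak}]\times[-D_{max},R_{max}]$ for which the power left for waiting work,
\begin{align*}
\mu=P-u-W_2,
\end{align*}
is non-negative. (In \cite{source}, $\mu$ is written $\gamma(P-R+D)$.) Its cost $c$ is $b_S(P)$ plus the fixed charge for $u$. Waiting work is served in order of arrival, and its backlog obeys $U(0)=0$ and
\begin{align}
U(t+1)=\max[U(t)-\mu(t),0]+W_1(t). \label{eq:u}
\end{align}

Let $\hat{\phi}_{ext}$ be the infimum of $\limsup_T\tilde{J}_T$ over balanced policies with $\limsup_T\frac1T\sum_{k<T}\expect{\tilde{U}(k)}<\infty$. Every policy obeying (\ref{eq:battery}) is balanced, so imposing (\ref{eq:battery}) could only raise this benchmark.

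\subsection{Delay-Aware Queue}

Delay is controlled by the $\epsilon$-persistent queue of Neely, Saber Tehrani and Dimakis~\cite{ntd}, with $Z(0)=0$ and
\begin{align}
Z(t+1)=\max[Z(t)-\mu(t)+\epsilon1_{\{U(t)>0\}},0]. \label{eq:z}
\end{align}
Put $Q(t)=U(t)+Z(t)$ and
\begin{align*}
U_{max}&=V\chi_{min}+W_{1,max},\qquad Z_{max}=V\chi_{min}+\epsilon,\\
Q_{max}&=V\chi_{min}+W_{1,max}+\epsilon.
\end{align*}

\subsection{Optimal Control Algorithm}

Now let $X(t)=Y(t)-Q_{max}-D_{max}-Y_{min}$. In each slot the algorithm takes an action that minimizes
\begin{align}
X(t)u-Q(t)\mu+Vc. \label{eq:rule2}
\end{align}
Up to a sign and a constant term, this is the objective of problem \textbf{P6} in \cite{source}.

\subsection{Performance Theorem}

Define
\begin{align*}
V_{ext}^{max}&=\frac{Y_{max}-Y_{min}-R_{max}-D_{max}-W_{1,max}-\epsilon}{\chi_{min}-C_{min}},\\
B_{ext}&=(P_{peak}+D_{max})^2+\frac{W_{1,max}^2+\epsilon^2}{2}+B.
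\end{align*}

\begin{thm}\label{thm:two}
(Algorithm Performance) In the extended model, let $0\le\epsilon\le W_{max}-W_{2,max}$ and $0<V\le V_{ext}^{max}$. Then the algorithm (\ref{eq:rule2}) has the following properties.
\begin{enumerate}
\item $U(t)\le U_{max}$, $Z(t)\le Z_{max}$ and $Q(t)\le Q_{max}$ for all $t$.
\item For all $t$,
\begin{align*}
-Q_{max}-D_{max}&\le X(t)\\
&\le Y_{max}-Y_{min}-Q_{max}-D_{max}.
\end{align*}
Hence (\ref{eq:battery}) holds and every decision is feasible.
\item If $\epsilon>0$, no work waits more than $\lceil(U_{max}+Z_{max})/\epsilon\rceil$ slots.
\item If the states are i.i.d. and $\lambda=\expect{W_1(t)}$, then
\begin{align*}
\limsup_T J_T\le\hat{\phi}_{ext}+\frac{B_{ext}+Z_{max}\max[\epsilon-\lambda,0]}{V}.
\end{align*}
\end{enumerate}
\end{thm}

\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

For $\epsilon\le\lambda$ these are all the conclusions of \cite[Theorem 2]{source}. That theorem asserts the bound $\hat{\phi}_{ext}+B_{ext}/V$ for $\epsilon>\lambda$ as well, and Appendix B shows that it can fail there. Restricting $\epsilon$ in terms of mean rates goes back to \cite{ntd}.

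\section{Conclusions and Future Work}

The main theorem of \cite{source} follows from two comparisons. Comparing with the idle action keeps the battery within its limits. For i.i.d. states, comparing with a competitor run on a swapped input bounds the cost. The swap uses independence across slots, and it would be interesting to find an equally direct comparison for the Markov inputs treated by duality in \cite{huang}.

\section*{Appendix A - Proof of Theorem \ref{thm:two}}

Parts 1--3 follow the lines of \cite{source,ntd}. Part 4 uses the swap. We omit the argument $t$ where it is clear.

\begin{IEEEproof}[Proof of part 1]
The bounds hold at time $0$. Assume them at time $t$. If $Q\le V\chi_{min}$, they hold at $t+1$, because $U$ and $Z$ grow by at most $W_{1,max}$ and $\epsilon$.

If $Q>V\chi_{min}$, then by (\ref{eq:slope}) the objective (\ref{eq:rule2}) is strictly decreasing in $P$ for fixed $u$. So $P=P_{peak}$ and
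\begin{align*}
\mu\ge W_{max}-W_2\ge\max[W_1,\epsilon].
\end{align*}
Hence $Z(t+1)\le Z$ and $U(t+1)\le\max[U,W_1]$. Adding these gives $Q(t+1)\le\max[Q,W_{1,max}+Z_{max}]=Q_{max}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part 2]
If $u>0$, the action $(P-u,0)$ is available and has the same $\mu$. Comparing with it gives $X\le-VC_{min}$, as in Lemma~\ref{lem:idle}.

If $u<0$, let $d=\min[|u|,P_{peak}-P]$. The action $(P+d,0)$ is available, since $P+d=\min[P-u,P_{peak}]\ge W_2$. It lowers $\mu$ by $|u|-d$. Comparing with it gives
\begin{align*}
Xu\le Q(|u|-d)+V\chi_{min}d\le Q_{max}|u|,
\end{align*}
so $X\ge-Q_{max}$.

Thus downward steps end at or above $-Q_{max}-D_{max}$. Upward steps end at or below $-VC_{min}+R_{max}$, which is at most the stated upper bound because $V\le V_{ext}^{max}$. Since $X(0)$ lies in the interval, so does every $X(t)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part 3]
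Let $\delta$ be the stated bound. Suppose that work arriving in slot $t$ is unfinished after slot $t+\delta$. In slots $t+1,\ldots,t+\delta$ the backlog is then positive, and the sum of $\mu$ over these slots is less than $U(t+1)\le U_{max}$. By (\ref{eq:z}), $Z(t+\delta+1)>\delta\epsilon-U_{max}\ge Z_{max}$, which contradicts part 1.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part 4]
Take a competitor from the class that defines $\hat{\phi}_{ext}$. The swapped sequence in Lemma~\ref{lem:swap} is independent of $(X(t),Q(t))$, so the same proof applied to (\ref{eq:rule2}) gives, for every $k$,
\begin{align*}
\expect{Xu-Q\mu+Vc}\le{}&\expect{X}\expect{\tilde{u}(k)}-\expect{Q}\expect{\tilde{\mu}(k)}\\
&+V\expect{\tilde{c}(k)}.
\end{align*}
By (\ref{eq:u}), $\sum_{k<n}\expect{\tilde{\mu}(k)}\ge n\lambda-\expect{\tilde{U}(n)}$. The competitor has finite average backlog, so $\expect{\tilde{U}(n)}$ is bounded along some sequence $n\to\infty$. Average over $k<n$, take the upper limit along this sequence, and then take the infimum over competitors:
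\begin{align}
\expect{Xu-Q\mu+Vc}\le V\hat{\phi}_{ext}-\lambda\expect{Q}. \label{eq:slot}
\end{align}

Let $L=(X^2+U^2+Z^2)/2$. Squaring the three updates and using $0\le\mu\le P_{peak}+D_{max}$ gives
\begin{align*}
L(t+1)-L(t)\le B_{ext}+Xu-Q\mu+UW_1+\epsilon Z.
\end{align*}
By independence, $\expect{UW_1}=\lambda\expect{U}$. Together with (\ref{eq:slot}), this yields
\begin{align*}
&\expect{L(t+1)-L(t)}+V\expect{c(t)}\\
&\qquad\le B_{ext}+V\hat{\phi}_{ext}+(\epsilon-\lambda)\expect{Z(t)}.
\end{align*}
Use $0\le Z(t)\le Z_{max}$, sum over $t<T$ and drop $\expect{L(T)}\ge0$. Dividing by $VT$ and letting $T\to\infty$ completes the proof.
\end{IEEEproof}

\section*{Appendix B - An Example with $\epsilon>\lambda$}

Let $W_2=1$ and let $W_1$ be uniform on $\{1,3\}$. Let the unit price be uniform on $\{4,5\}$ and not depend on $P$. Take all these variables to be independent. Then $\lambda=2$, $W_{1,max}=3$, $W_{2,max}=1$, $W_{max}=4$, $C_{min}=4$ and $\chi_{min}=5$. Set
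\begin{align*}
&R_{max}=D_{max}=1,\quad P_{peak}=5,\quad C_{rc}=C_{dc}=0,\\
&\epsilon=3,\quad Y_{max}-Y_{min}=108,\quad V=100.
\end{align*}
Then $\epsilon=W_{max}-W_{2,max}$, $V=V_{ext}^{max}$ and $B_{ext}=45.5$.

The policy that leaves the battery idle and clears the backlog in every slot is feasible and draws $3$ units per slot on average. So the optimal cost is at most $15$, with or without the constraint (\ref{eq:battery}).

Under the algorithm, $U(t)\ge1$ for all $t\ge1$. By (\ref{eq:z}) and the bound on $Z$, we get $\sum_{t<T}\mu(t)\ge3(T-1)-Z_{max}$. Since $P=\mu+1+u$ and the partial sums of $u$ are bounded, the algorithm draws at least $4$ units per slot on average, each at a price of at least $4$. Hence
\begin{align*}
\liminf_T J_T\ge16>15.455\ge\hat{\phi}_{ext}+B_{ext}/V.
\end{align*}

\end{document}
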